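# Multipliers that turn generalized polynomial constraints into posynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplying a generalized polynomial constraint by a positive factor preserves its feasible set but can cancel negative terms. We ask when a single negative term can be left, so that the constraint becomes a geometric programming constraint. The question reduces to one about a Laurent polynomial, possibly in more variables. We assume that the feasible set of this polynomial is compact, either in the open orthant or after adjoining coordinate hyperplanes that share a strictly feasible point. Five explicit conditions then guarantee a multiplier. The decisive one says that a complex zero with feasible moduli must be real and nonnegative. The conditions are also necessary under a generic nondegeneracy hypothesis. In the open orthant we obtain a necessary and sufficient criterion without that hypothesis. Examples with sums of ratios show that logarithmic convexity of the feasible set is not enough.

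**Keywords** Global optimization · Generalized polynomial · Fractional function · Geometric programming · Pólya's theorem · Amoeba

## 1 Introduction

A generalized polynomial is a finite sum $\sum_k c_kx^k$ with real coefficients and real exponent vectors, defined for $x>0$. It is a posynomial if its coefficients are positive. Shen and Yuan (2007) study the problem

$$
(\mathrm P)\qquad \min\ h(x)=\sum_{j=1}^p a_j\frac{n_j(x)}{d_j(x)}\quad\text{s.t.}\quad g_k(x)\le0,\ \ k=1,\dots,M,\quad x\in X,
$$

where $X\subset(0,\infty)^N$ is a box, the $n_j,d_j,g_k$ are generalized polynomials, and $n_j,d_j>0$ on $X$. A level constraint $h\le\tau$ also has the form $g\le0$, with $g=(h-\tau)\prod_jd_j$.

Their algorithm substitutes $x=e^y$ and replaces positive terms by tangents and negative terms by secants. The relaxation therefore depends on how the functions are written. In their Example 3 they rewrite each ratio by multiplying its numerator and denominator by a monomial. A monomial leaves the signs of the terms unchanged, but other positive factors need not. For instance, $x+y/(1+x^2)\le1$ means $y+x-x^2+x^3-1\le0$, and

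$$(1+x)(y+x-x^2+x^3-1)=y+xy+x^4-1 .$$

The new constraint is convex in the logarithmic variables and needs no secant.

Let $g$ change sign on the open orthant. We call $g$ *convertible* if

$$qg=P-1\tag{1}$$

for a posynomial $P$ and a generalized polynomial $q$ that is positive on the open orthant. Equivalently, some such multiple $qg$ has exactly one negative term. We always rescale (1) so that $P$ has no constant term. Which constraints are convertible?

The removal of *all* negative terms from a positive polynomial has a long history (Pólya 1928; Motzkin and Straus 1969; Handelman 1985; Baldi et al. 2025). For polynomials that change sign, the exact results we know are univariate. Curtiss (1918) showed that a multiplier makes Descartes' rule exact. Handelman (1992) treated multiples in which one extreme coefficient has the exceptional sign, which corresponds to the case $n=\ell=1$ below.

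In several variables, a single negative term forces logarithmic convexity of the feasible set (Duffin et al. 1967; Feliu and Telek 2022). Purbhoo (2008) produces multiples with one dominant term at a given point outside the amoeba, without prescribing the other signs. Conditions at complex points also occur in Tan and To (2018), on powers with positive coefficients, and as necessary conditions in Putinar and Scheiderer (2014), on Hermitian sums of squares modulo an ideal. We know of no criterion for (1) in more than one variable.

This paper gives such a criterion under Assumption 1 below. The multiplier is a Laurent series of $-1/g$, slightly perturbed and then cut off by factorial weights. The coefficient asymptotics use the method of Ney and Spitzer (1966) and Pemantle and Wilson (2002), with uniformity near the boundary in the spirit of De Angelis (2003). The treatment of the outermost coefficients adapts Pólya's argument.

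Section 2 reduces the question to integer exponents and derives necessary conditions. Section 3 constructs the multiplier and proves the characterizations, Theorems 2 and 3. Section 4 contains examples, and Sect. 5 concludes.

## 2 Equivalent problem and its necessary conditions

For vectors, $e^y$, $|z|$ and products are taken coordinatewise. The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and $0^0=1$.

### 2.1 Equivalent Laurent polynomial

After division by a monomial, $g$ has a nonzero constant term. Let $\beta_1,\dots,\beta_n$ be a $\mathbb Z$-basis of the group generated by its exponents. Then $g(x)=\tilde g(x^{\beta_1},\dots,x^{\beta_n})$ for a Laurent polynomial $\tilde g$. For irrational exponents, $n$ may exceed $N$.

**Lemma 1** *Let $g$ change sign. In (1), every subgroup of $\mathbb R^N$ that contains the exponents of $g$ contains those of $q$ and $P$. Moreover, $g$ is convertible if and only if $\tilde g$ is.*

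*Proof* Split $q$ and $P$ according to the cosets of the subgroup. For a nonzero coset $c$ we get $q_cg=P_c$. Evaluation at a positive zero of $g$ gives $P_c=0$, and hence $q_c=0$.

If $\tilde g$ is convertible, then so is $g$, by substitution. Conversely, (1) lifts to an identity $\tilde q\tilde g=\tilde P-1$ of Laurent polynomials, and we must show $\tilde q>0$. This is clear for $n=1$.

Let $n\ge2$. The Newton polytope of $\tilde g$ has dimension $n$, so the exponents of $\tilde P$ span $\mathbb R^n$. Thus $\Sigma=\{y:\tilde P(e^y)=1\}$ bounds a nonempty open convex set containing no line. It is a connected analytic hypersurface on which $\nabla\tilde P\ne0$. Near the image of a zero of $g$ we have $\tilde q>0$. Hence $\tilde g$ vanishes on an open part of $\Sigma$, and so on all of $\Sigma$. There $\tilde q\nabla\tilde g=\nabla\tilde P\neq0$. So $\tilde q$ has no zero on $\Sigma$, and it clearly has none off $\Sigma$. □

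For $n\ge2$, this proof shows that nothing is gained by requiring $q>0$ only on a box on which $g$ changes sign.

From now on $g=\sum_k g_kx^k$ is a real Laurent polynomial in $n$ variables. To allow feasible sets that reach coordinate hyperplanes, fix $0\le\ell\le n$ and put

$$\Lambda=\mathbb Z_{\ge0}^\ell\times\mathbb Z^{n-\ell},\qquad D=[0,\infty)^\ell\times(0,\infty)^{n-\ell},\qquad W=(-\infty,0]^\ell\times\{0\}^{n-\ell}.$$

Let $\mathbb R[\Lambda]$ be the ring of Laurent polynomials with exponents in $\Lambda$. A curve $e^{y+tw}$, $t\ge0$, stays in a compact subset of $D$ exactly when $w\in W$.

**Assumption 1** We have $g\in\mathbb R[\Lambda]$, the set $S=\{x\in D:g(x)\le0\}$ is compact, and $g(x^0)<0$ for some $x^0\in D$ with $x^0_1=\dots=x^0_\ell=0$.

For $\ell=0$, the feasible set is compact in the open orthant. For $\ell=n$, $g$ is an ordinary polynomial with $g(0)<0$ and bounded feasible set. Assumption 1 is in force for the rest of Sects. 2 and 3.

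### 2.2 Necessary conditions

Let $I\subseteq\{1,\dots,n\}$ be nonempty and contain all $i>\ell$. The stratum $D_I$ consists of the $x\in D$ with $x_i>0$ exactly for $i\in I$. For $F\in\mathbb R[\Lambda]$, let $F_I$ be obtained by setting the other variables to zero. Write $\nabla_{\log}g=(x_i\partial_ig)_i$, and let $\operatorname{in}_wg$ be the sum of those terms of $g$ whose exponents $k$ maximize $w\cdot k$. Consider the following conditions.

- **(C1)** The set $\Omega=\{y\in\mathbb R^n:g(e^y)<0\}$ is convex.
- **(C2)** At every zero $x\in D_I$ of $g$, the function $g_I$ of the variables $(\ln x_i)_{i\in I}$ has nonzero gradient, and its Hessian is positive definite on the orthogonal complement of the gradient.
- **(C3)** For every $w\notin W$, $\operatorname{in}_wg$ is positive on $(0,\infty)^n$.
- **(C4)** If $z\in\mathbb C^n$, $|z|\in S$ and $g(z)=0$, then $z=|z|$.
- **(C5)** If $x\in D$, $g(x)=0$ and $x_i=0$, then $\partial_ig(x)>0$.

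A posynomial without constant term is *primitive* if its exponents generate $\Lambda$ as a monoid.

We call $g$ *nondegenerate* if, for every stratum, $g_I$ has no common factor in $\mathbb C[x_i^{\pm1}:i\in I]$ with any of the following:

- $(\partial_ig)_I$, for $i\notin I$;
- $g_I(\zeta x)$, for a vector $\zeta\neq(1,\dots,1)$ of roots of unity.

Nondegeneracy is generic. If $x_1,\dots,x_n$ occur as monomials of $g$, then $g-c$ is nondegenerate for all but countably many constants $c$. Indeed, an offending irreducible factor divides one of the countably many nonzero polynomials $(\partial_ig)_I$ and $g_I(x)-g_I(\zeta x)$, and it divides $g_I-c$ for at most one $c$.

**Lemma 2** *Let $g$ be convertible, with $q,P$ as in (1). Then:*

(i) *$q,P\in\mathbb R[\Lambda]$, $q>0$ on $D$, the exponents of each $P_I$ span $\mathbb R^I$, and (C1)–(C3) hold.*

(ii) *If $g(z)=0$ and $|z|\in S$, then $g(|z|)=0$ and $z^k\ge0$ for every exponent $k$ of $P$.*

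(iii) *If $P$ is primitive or $g$ is nondegenerate, then (C4) and (C5) hold.*

*Proof* (i) By Lemma 1, $q$ and $P$ are Laurent polynomials. The set $\Omega=\{y:P(e^y)<1\}$ is convex. It contains a translate of $W$, on which every term of $P$ is bounded, so $P\in\mathbb R[\Lambda]$. No $x_i$ with $i\le\ell$ divides $g$ in $\mathbb R[\Lambda]$, so $q\in\mathbb R[\Lambda]$ as well.

Setting variables to zero does not increase $P$, so $P<1$ somewhere on each stratum. By convexity, $\nabla_{\log}P\ne0$ wherever $P=1$. A zero of $q$ in $D$ would minimize $q$, and would give $P=1$ and $\nabla_{\log}P=0$. Hence $q>0$ on $D$, and $S=\{P\le1\}$.

The exponents of $P_I$ span $\mathbb R^I$, since otherwise $S\cap D_I$ would contain a whole line in logarithmic coordinates. So $P_I(e^y)$ has a positive definite Hessian, and (C2) follows from $g=(P-1)/q$.

If $w\notin W$, compactness of $S$ forces $w\cdot k>0$ for some exponent $k$ of $P$. Then $\operatorname{in}_wq\cdot\operatorname{in}_wg=\operatorname{in}_wP>0$. Since $q>0$ implies $\operatorname{in}_wq\ge0$, we obtain (C3).

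(ii) We have $1=P(z)\le P(|z|)\le1$, so equality holds in the triangle inequality.

(iii) Let $P$ be primitive. Each $e_i$ is a sum of exponents of $P$, so (ii) gives (C4). For $i\le\ell$, one summand lies in $e_i+(\{0\}^\ell\times\mathbb Z^{n-\ell})$. Hence $\partial_iP>0$ on $D$, which gives (C5).

Now let $g$ be nondegenerate. Suppose (C4) fails at $z=\zeta x$, where $x=|z|\in D_I$ and $\zeta$ is indexed by $I$. By (i) and (ii), $\zeta$ consists of roots of unity and $P_I(\zeta\,\cdot)=P_I$. An irreducible factor of $g_I(\zeta\,\cdot)$ vanishing at $x$ then divides $P_I-1=q_Ig_I$. As $q(x)\ne0$, it divides $g_I$, a contradiction.

If (C5) fails at $x\in D_I$, then $\partial_iP(x)=0$. So $(\partial_iP)_I$, whose coefficients are nonnegative, is identically zero. Thus $q_I(\partial_ig)_I=-g_I(\partial_iq)_I$. An irreducible factor of $g_I$ vanishing at $x$ then divides $(\partial_ig)_I$, again a contradiction. □

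**Lemma 3** *If $qg=P-1$ with $q\in\mathbb R[\Lambda]$ and $P$ primitive, then $q>0$ on $D$.*

*Proof* The function $\pi(y)=P(e^y)$ is strictly convex, and $g(e^y)\neq0$ where $\pi\ne1$. From any point with $\pi>1$ there is a ray along which $\pi$ increases to infinity. Its image leaves $S$, so $g>0$ wherever $\pi>1$.

The set $\{\pi=1\}$ has empty interior. Hence $g$ is negative somewhere, and therefore everywhere, on the convex set $\{\pi<1\}$. It follows that $q\ge0$. A positive zero of $q$ would be a critical point of $\pi$ with value $1$, which is impossible. Lemma 2(i) now applies. □

## 3 Construction of the multiplier and the main theorems

Assume (C1)–(C5) until the end of the proof of Theorem 1.

The open convex set $\Omega$ contains a translate of $W$, and $S$ is compact. So the recession cone of $\Omega$ is $W$. By (C2), $S$ is the closure of $e^\Omega$ in $D$. In particular, decreasing any of the first $\ell$ coordinates keeps a point in $S$.

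The amoeba of $g$ is the set of vectors $\ln|z|$ with $z\in(\mathbb C\setminus\{0\})^n$ and $g(z)=0$. It contains $\partial\Omega$ and, by (C4), misses $\Omega$. Thus $\Omega$ is a component of its complement. The recession cone of such a component is the outer normal cone of the Newton polytope $\Delta$ of $g$ at a lattice point $\nu\in\Delta$ (Forsberg et al. 2000, Sect. 2).

For $i\le\ell$, the point $\nu$ therefore minimizes the $i$th coordinate on $\Delta$, and $\nu_i=0$ because $g(x^0)\ne0$. Replacing $g$ by $x^{-\nu}g$ preserves all hypotheses and makes $\nu=0$. Then

$$\Delta=\{u\in\sigma:\ w_F\cdot u\le b_F\text{ for all }F\},\qquad \sigma=[0,\infty)^\ell\times\mathbb R^{n-\ell},$$

where $F$ runs over the facets not containing $0$, $w_F\in\mathbb Z^n$, and $b_F$ is a positive integer. Since $\Delta$ is bounded,

$$\text{every nonzero }u\in\sigma\text{ has }w_F\cdot u>0\text{ for some }F.\tag{2}$$

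The set $U=\{z:|z|\in D,\ g(|z|)<0\}$ is a connected Reinhardt domain that meets the hyperplanes $z_i=0$, $i\le\ell$. By (C4) it contains no zero of $g$. Hence on $U$

$$-\frac1{g(z)}=\sum_{m\in\Lambda}G(m)z^m$$

with real coefficients. Put $G=0$ outside $\Lambda$.

**Lemma 4** *Every sequence of points $m\in\Lambda$ with $\|m\|\to\infty$ has a subsequence along which the following hold for some zero $\xi\in D$ of $g$:*

(i) *$m/\|m\|$ tends to a positive multiple $\mu$ of $\nabla_{\log}g(\xi)$, and $\xi$ maximizes $x^\mu$ over $S$.*

(ii) *$G(m)>0$, and $G(m-k)/G(m)\to\xi^k$ for every $k\in\Lambda$.*

*Proof* Let $x(m)$ maximize $x^m$ over $S$. We may take $x_i(m)=0$ when $i\le\ell$ and $m_i=0$. All other coordinates are positive. By (C2) and the Lagrange rule on the stratum, $g(x(m))=0$ and $m$ is a positive multiple of $\nabla_{\log}g(x(m))$.

Pass to a subsequence with $x(m)\to\xi$. Then $m/\|m\|\to\mu$ as stated, and $\mu_i=0$ whenever $\xi_i=0$. For positive $x\in S$ and large $m$,

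$$x^{m/\|m\|}\le\prod_{i:\,\xi_i>0}x_i(m)^{m_i/\|m\|}\longrightarrow\xi^\mu .$$

Such $x$ are dense in $S$, so (i) follows.

*Reduction to a residue.* Choose $j$ with $\mu_j\ne0$. If $\mu_j<0$, then $j>\ell$, and we replace $z_j$ by $1/z_j$. So we may assume $\xi_j>0$, $\partial_jg(\xi)>0$ and $m_j\asymp\|m\|$. A prime will denote omission of the $j$th coordinate. Put

$$K=\{i\ne j:\xi_i>0\},\qquad J=\{i:\xi_i=0\},\qquad r=x(m)'.$$

By (C4), for small $\delta>0$ the simple zero $\xi_j$ is the only zero of $g(\xi',\cdot)$ in the annulus $\xi_j-\delta\le|z_j|\le\xi_j+\delta$. Also $g(\xi',t)<0$ for $\xi_j-\delta\le t<\xi_j$. For $z'$ near $\xi'$ the annulus contains exactly one zero $z_j=e^{-\varphi(z')}$, where $\varphi$ is holomorphic and is real at real points.

Since $\partial_i\varphi=\partial_ig/(z_j\partial_jg)$, the Lagrange rule and (C5) give

$$m_jr_i\,\partial_i\varphi(r)=m_i\quad(i\ne j),\qquad m_jr_i\asymp m_i\quad(i\in J).\tag{3}$$

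By (C2), the Hessian $H$ of $\varphi$ at $\xi'$ in the variables $(\ln x_i)_{i\in K}$ is positive definite.

The number $G(m-k)$ is the coefficient of $z^m$ in $-z^k/g$. Compute it by integration over $z'=re^{\mathrm i\theta}$, $\theta\in[-\pi,\pi]^{n-1}$, and $|z_j|=\xi_j-\delta$. This torus lies in $U$ for large $m$. Zero radii cause no difficulty, because they occur only where $m_i=0$.

Fix a small $\varepsilon>0$. For $\|\theta_K\|\le\varepsilon$, move the $z_j$-circle to radius $\xi_j+\delta$, collecting one residue. For the remaining $\theta$, (C4) shows that $g$ has no zero on the compact set

$$\{z:\ |z'|=\xi',\ \ \|\theta_K\|\ge\varepsilon,\ \ \xi_j-\delta\le|z_j|\le\xi_j\}.$$

So for large $m$ the circle can be moved to a fixed radius greater than $\xi_j$ without meeting a zero. Hence, for some $c_0>0$,

$$G(m-k)\,x(m)^m=\frac1{(2\pi)^{n-1}}\int_{\|\theta_K\|\le\varepsilon}A_k(re^{\mathrm i\theta})\,e^{\Psi(\theta)}\,d\theta+O(e^{-c_0\|m\|}).\tag{4}$$

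Here $A_k(z')$ is $z^k/(z_j\partial_jg)$ evaluated at $z_j=e^{-\varphi(z')}$, and

$$\Psi(\theta)=m_j\big(\varphi(re^{\mathrm i\theta})-\varphi(r)\big)-\mathrm i\,m'\cdot\theta .$$

Note that $A_k(\xi')=\xi^kA_0(\xi')$ and $A_0(\xi')>0$.

*Estimate of the integral.* Put

$$Q=m_j\|\theta_K\|^2+\sum_{i\in J}m_i\theta_i^2,\qquad \Psi_0=-\frac{m_j}2\theta_K^TH\theta_K+\sum_{i\in J}m_i\big(e^{\mathrm i\theta_i}-1-\mathrm i\theta_i\big).$$

Expand $\varphi$ to second order at $r$. By (3), its linear part contributes $\sum_{i\ne j}m_i(e^{\mathrm i\theta_i}-1)$ to $\Psi$. For $i\in J$ we have $m_j|z_i-r_i|^2\le m_jr_i^2\theta_i^2=o(1)Q$, because $r_i\to0$. Therefore

$$|\Psi-\Psi_0|\le\big(o(1)+C\|\theta_K\|\big)Q$$

uniformly in $\theta$, with $C$ independent of $\varepsilon$. Also $\operatorname{Re}\Psi_0\le-2cQ$ for a fixed $c>0$. Choosing $\varepsilon$ with $C\varepsilon<c/2$, we get for large $m$

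$$\big|A_ke^\Psi-A_k(\xi')e^{\Psi_0}\big|\le\big(o(1)+O(\|\theta_K\|)\big)(1+Q)e^{-cQ}.$$

The integral of the right side is $o(V)$, where $V=m_j^{-|K|/2}\prod_{i\in J}(1+m_i)^{-1/2}$.

The integral of $e^{\Psi_0}$ is a truncated Gaussian integral times $\prod_{i\in J}2\pi e^{-m_i}m_i^{m_i}/m_i!$. It is positive, and it is of order $V$ by Stirling's formula. The exponential error in (4) is also $o(V)$. Thus

$$G(m-k)\,x(m)^m=\big(\xi^k+o(1)\big)V_m$$

with $V_m>0$ independent of $k$. This proves (ii). □

By Lemma 4 there is an $R_0$ such that $G(m)>0$ for all $m\in\Lambda$ with $\|m\|\ge R_0$. On this set $G(m-k)/G(m)$ is bounded for each fixed $k\in\Lambda$.

**Construction of the multiplier.** The parameters are positive integers $R$ and $L$.

*Step 1.* Let $E_R=\{k\in\Lambda:0<\|k\|\le R\}$ and

$$G_R(m)=G(m)-\eta_R\sum_{k\in E_R}G(m-k).$$

Choose $\eta_R>0$ so small that $|G_R(m)-G(m)|\le G(m)/R$ whenever $m\in\Lambda$ and $\|m\|\ge R_0$. By the definition of $G$,

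$$\sum_kg_kG_R(m-k)=\begin{cases}-1,&m=0,\\ \eta_R,&m\in E_R,\\0,&\text{otherwise.}\end{cases}\tag{5}$$

*Step 2.* For integers $B>0$ and $t\le B$ put

$$\omega_B(t)=\frac{B!}{(B-t)!\,B^t},$$

and put $\omega_B(t)=0$ for $t>B$. Define $\chi_L(m)=\prod_F\omega_{Lb_F}(w_F\cdot m)$.

*Step 3.* Set

$$q_{R,L}(x)=\sum_{m\in\Lambda}G_R(m)\chi_L(m)x^m .$$

This is a Laurent polynomial with exponents in $L\Delta$.

**Theorem 1** *Suppose Assumption 1 and (C1)–(C5) hold, and $g$ is normalized as above. There is an $R$ such that, for all large $L$, the product $q_{R,L}\,g$ has a negative constant term, positive coefficients on $E_R$, and nonnegative coefficients elsewhere.*

*Proof* The coefficient of $x^m$ in the product is

$$c_{R,L}(m)=\sum_kg_kG_R(m-k)\chi_L(m-k).$$

For fixed $R$ and $m$ it tends to (5) as $L\to\infty$. So it suffices to find an $R$ such that $c_{R,L}(m)\ge0$ for all $L\ge R$ and $\|m\|>R$.

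Suppose there is none. Then there are sequences $R\to\infty$, $L\ge R$ and $m\in\Lambda\cap(L+1)\Delta$ with $\|m\|>R$ and $c_{R,L}(m)<0$. Pass to a subsequence for which Lemma 4 holds and $m/L\to u\in\Delta$. By the choice of $\eta_R$,

$$G_R(m-k)/G(m)\to\xi^k\quad\text{for every exponent }k\text{ of }g.\tag{6}$$

We show that $c_{R,L}(m)$ is eventually positive, a contradiction.

*Case 1: $u=0$.* From $\omega_B(t-1)/\omega_B(t)=B/(B-t+1)$ we obtain

$$\frac{\chi_L(m-k)}{\chi_L(m)}-1=\sum_F\frac{(w_F\cdot k)(w_F\cdot m)}{Lb_F}+O\Big(\frac1L+\frac{\|m\|^2}{L^2}\Big).$$

The error is $o(\|m\|/L)$. By (5), $\sum_kg_kG_R(m-k)=0$. Subtracting $\chi_L(m)$ times this sum from $c_{R,L}(m)$ and using (6) gives

$$\frac L{\|m\|}\,\frac{c_{R,L}(m)}{G(m)\chi_L(m)}\longrightarrow\sum_F\frac{\big(w_F\cdot\nabla_{\log}g(\xi)\big)(w_F\cdot\mu)}{b_F}.$$

The limit is a positive multiple of $\sum_F(w_F\cdot\mu)^2/b_F$, which is positive by (2).

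*Case 2: $u\ne0$.* Then $u=\|u\|\mu$. Put $s_F=1-w_F\cdot u/b_F\ge0$. For integers $d\le b$ and $t\le B+b$,

$$\omega_B(t-d)=\omega_B(t-b)\prod_{i=0}^{b-d-1}\frac{B+b-t-i}B ,$$

also when the left side is zero. Apply this with $B=Lb_F$, $b=b_F$, $t=w_F\cdot m$ and $d=w_F\cdot k$. With (6) it yields

$$\frac{c_{R,L}(m)}{G(m)\prod_F\omega_{Lb_F}(w_F\cdot m-b_F)}\longrightarrow T:=\sum_kg_k\,\xi^k\prod_Fs_F^{\,b_F-w_F\cdot k}.$$

The denominator is positive, so it remains to prove $T>0$.

Suppose first that all $s_F>0$. Then $T$ is a positive multiple of $g(\xi e^v)$, where $v=-\sum_F(\ln s_F)w_F$. In

$$u\cdot v=\sum_F-(w_F\cdot u)\ln\Big(1-\frac{w_F\cdot u}{b_F}\Big)$$

every term is nonnegative, and one is positive by (2). Thus $(\xi e^v)^u>\xi^u>0$. Since $\xi$ maximizes $x^u$ over $S$, the point $\xi e^v\in D$ is not in $S$. Hence $T>0$.

Suppose next that some $s_F=0$, and put

$$w=\sum_{F:\,s_F=0}w_F-\sum_{i:\,\xi_i=0}e_i .$$

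A term of $T$ survives exactly when $w_F\cdot k=b_F$ for all these $F$ and $k_i=0$ for all these $i$. The point $u\in\Delta$ satisfies the same equations, so they define the face of $\Delta$ on which $w$ is maximal. Hence $T$ is a positive multiple of a value of $\operatorname{in}_wg$ on $(0,\infty)^n$. Since $w\cdot u>0$ and $u\in\sigma$, we have $w\notin W$. Now (C3) gives $T>0$. □

**Theorem 2** *Under Assumption 1:*

(i) *$g$ divides $P-1$ in $\mathbb R[\Lambda]$ for some primitive posynomial $P$ if and only if (C1)–(C5) hold. In that case $g$ is convertible.*

(ii) *A nondegenerate $g$ is convertible if and only if (C1)–(C5) hold.*

*Proof* Since $E_R$ generates $\Lambda$, Theorem 1 gives a primitive $P$ after rescaling. By Lemma 3, the quotient $(P-1)/g$ is positive whenever $P$ is primitive. Necessity in both parts is Lemma 2. □

For $\ell=0$ the degenerate case can be settled as well. Let $\Gamma$ be the multiplicative group generated by

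$$\{z/|z|:\ g(z)=0,\ |z|\in S\}.$$

If $\Gamma$ is finite, let $\hat g$ be a least common multiple of the Laurent polynomials $g(\gamma x)$, $\gamma\in\Gamma$, divided by one of its own terms. Its $\Gamma$-translates and its complex conjugate are least common multiples with the same support and the same constant term. So $\hat g$ is real and $\Gamma$-invariant.

**Theorem 3** *Let Assumption 1 hold with $\ell=0$. Then $g$ is convertible if and only if all of the following hold:*

(i) *$g$ satisfies (C1) and (C2).*

(ii) *$\Gamma$ is finite, and $\hat g/g$ has no zero in $(0,\infty)^n$.*

(iii) *With its sign chosen so that $\hat g/g>0$, the polynomial $\hat g$ satisfies (C3).*

*Proof* Let $g$ be convertible. Lemma 2 gives (i). It also shows that the exponents $k$ of $P$ span $\mathbb R^n$ and satisfy $\gamma^k=1$ for $\gamma\in\Gamma$. So $\Gamma$ is finite and $P$ is $\Gamma$-invariant. Hence $\hat g$ divides $P-1$, and $\hat g/g$ divides $q$. This gives (ii). With the indicated sign, $\hat g$ is convertible and has feasible set $S$, so Lemma 2 gives (iii).

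Conversely, assume (i)–(iii). Then $\hat g$ satisfies Assumption 1 and (C1)–(C3). Its exponents lie in the lattice $\{k:\gamma^k=1\text{ for all }\gamma\in\Gamma\}$. Take the monomials of a basis of this lattice as new variables. In logarithmic coordinates this is an invertible linear change, which preserves (C1)–(C3). On $(\mathbb C\setminus\{0\})^n$ it is a surjective homomorphism with kernel $\Gamma$.

Every zero $z$ of $\hat g$ with $|z|\in S$ has $z/|z|\in\Gamma$. So (C4) holds in the new variables, and (C5) is void. By Theorem 2, $\hat g$ is convertible, and hence so is $g$. □

Theorem 2 also identifies the hypersurfaces, among those satisfying Assumption 1, on which Pólya's theorem holds. The classical case is $g=x_1+\dots+x_n-1$. For $n=2$ it is the fact behind Bernstein bounds on an interval.

**Corollary 1** *Under Assumption 1, (C1)–(C5) hold if and only if every $f\in\mathbb R[\Lambda]$ that is positive on $\{x\in D:g(x)=0\}$ is congruent modulo $g$ to an element of $\mathbb R[\Lambda]$ with nonnegative coefficients.*

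*Proof* Let $\mathcal T$ be the semiring of elements having such a congruence. Krivine's representation theorem (Marshall 2008, Sect. 5.4) states the following. If for every $f$ there is a constant $C$ with $C\pm f\in\mathcal T$, then $\mathcal T$ contains every element that is positive under all homomorphisms to $\mathbb R$ that are nonnegative on $\mathcal T$. Here these homomorphisms are the evaluations at zeros of $g$ in $D$.

The elements $f$ admitting such a $C$ form a subalgebra. If $g$ divides $P-1$, this subalgebra contains the monomials of $P$. For primitive $P$ it is therefore all of $\mathbb R[\Lambda]$. With Theorem 2(i), this proves one direction.

Conversely, the stated property puts $C-\sum_ix_i-\sum_{i>\ell}x_i^{-1}$ in $\mathcal T$ for large $C$. So $g$ divides $P-c$ for a primitive $P$ and a constant $c$. Evaluation at a positive zero of $g$ gives $c>0$, and Theorem 2(i) applies. □

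## 4 Examples

Both examples are constraints

$$x+\frac y{d(x)}\le1$$

with a positive quadratic $d$ and $d(0)=1$. Thus $\ell=n=2$ and $g=y-f(x)$, where $f(x)=(1-x)d(x)$. Assumption 1 and (C3) are immediate. Condition (C5) holds because $\partial_yg=1$ and $f'(0)<0$ in both cases. Conditions (C1) and (C2) hold provided that

$$\Big(x\frac{d}{dx}\Big)^2\ln f<0\quad\text{on }(0,1).\tag{7}$$

**Example 1** Let $d=1+\beta x^2$ with $\beta>0$. Then

$$(1+\beta x)g=y+\beta xy+(1-\beta)x+\beta(1-\beta)x^3+\beta^2x^4-1,$$

so $g$ is convertible for $\beta\le1$. For $\beta>1$ the zero $z=(\mathrm i/\sqrt\beta,0)$ has $g(|z|)<0$, and Lemma 2(ii) excludes every multiplier.

Inequality (7) reads $(1+\beta x^2)^2>4\beta x(1-x)^2$, which holds for $\beta\le27/16$. So for $1<\beta\le27/16$ all four real conditions hold, and the only obstruction comes from complex zeros.

At $\beta=1$ the constraint is convertible although (C4) fails. Thus nondegeneracy cannot be dropped from Theorem 2(ii).

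**Example 2** Let $d=1-\rho x/2+\rho^2x^2$ with $\rho>0$. Its zeros are $e^{\pm\mathrm i\phi}/\rho$, where $\cos\phi=1/4$. For $z=re^{\mathrm i\theta}$ with $0<r\le1$, put

$$s=1-\cos\theta,\qquad \alpha=\frac{1+r^2}{2r},\qquad \kappa=\frac{1+\rho^2r^2}{2\rho r}.$$

Direct expansion gives

$$|f(z)|^2-f(r)^2=8\rho^2r^3s\Big[\big(\kappa-\tfrac14\big)^2+(\alpha-1+s)\big(\tfrac\kappa2-2+s\big)\Big].$$

The bracket is at least $(\kappa-\frac14)^2-\frac14(\alpha+1-\frac\kappa2)^2$. For $\rho<1$ we have $1\le\alpha<\kappa$, so this bound is positive.

Hence $|f(z)|>f(|z|)$ unless $z=|z|$, which gives (C4). Also $\partial_\theta^2\ln|f|>0$ at $\theta=0$ when $r<1$, which gives (7) because $\ln|f|$ is harmonic. By Theorem 2, $g$ is convertible for every $\rho<1$.

Any identity (1) gives $P(1,0)=P(e^{\mathrm i\phi}/\rho,0)=1$. For $\rho\ge1$ this forces $\rho=1$ and makes $e^{\mathrm i\phi}$ a root of unity. That is impossible, since $2\cos\phi=1/2$ is not an algebraic integer. So $g$ is convertible exactly when $\rho<1$.

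The least degree of a multiplier tends to infinity as $\rho\uparrow1$. Otherwise the polynomials $P(x,0)$, whose coefficients are nonnegative and sum to one, would have a limit point satisfying the excluded equations at $\rho=1$.

## 5 Concluding remarks

Under Assumption 1, four real conditions and one condition on complex zeros guarantee that a positive factor turns a constraint into a posynomial constraint. They are also necessary for nondegenerate constraints, and Theorem 3 removes this restriction when the feasible set is compact in the open orthant. In problem (P), a convertible constraint, or a convertible level constraint at a fixed level, can be imposed exactly as a convex constraint in logarithmic variables.

For a prescribed support, the search for $q$ is a system of linear inequalities, and by Lemma 3 the positivity of $q$ need not be imposed when $P$ is primitive. Example 2 shows that the degree of $q$ cannot be bounded in terms of $n$ and the degree of $g$. We have not classified degenerate constraints with $\ell\ge1$, or constraints outside Assumption 1.
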